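# A short proof of strong convergence for a viscosity scheme with a nonexpansive semigroup, a strict pseudocontraction and a maximal monotone operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Cholamjiak's strong convergence theorem for a viscosity scheme in a real Hilbert space. The scheme approximates a point, assumed to exist, that is fixed by a nonexpansive semigroup and a strict pseudocontraction and is a zero of a maximal monotone operator. The semigroup enters through a left regular sequence of means. The proof consists of a direct estimate for means and one descent inequality, and it uses neither Bruck's convex approximation results nor any auxiliary lemma on sequences. The three hypotheses on differences of consecutive means and parameters turn out to be unnecessary when the other hypotheses are kept.

**MSC:** 47H09; 47H10

**Keywords:** viscosity approximation; left regular means; nonexpansive semigroup; strict pseudocontraction; maximal monotone operator

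## 1 Introduction

Throughout, $H$ is a real Hilbert space and $F(T)$ is the set of fixed points of a mapping $T:H\to H$. Given $\kappa\in[0,1)$, one calls $T$ a *$\kappa$-strict pseudocontraction* when

$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\quad \forall x,y\in H. \tag{1.1}$$

The case $\kappa=0$ is that of *nonexpansive* mappings. An *$\alpha$-contraction* is a mapping with Lipschitz constant $\alpha\in[0,1)$. A bounded linear operator $A$, not necessarily self-adjoint, is *strongly positive* with coefficient $\bar\gamma>0$ when $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$.

In 1967, Halpern [9] approximated fixed points of a nonexpansive mapping $T$ by averaging $Tx_n$ with a fixed anchor. In 2000, Moudafi [12] replaced the anchor by $f(x_n)$, where $f$ is a contraction. In 2006, Marino and Xu [11] added a strongly positive operator and studied

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n .$$

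In 2012, Cholamjiak [8] combined this method with a strict pseudocontraction $T$, the resolvents $J^M_\lambda$ of a maximal monotone operator $M$, and the averages $T(\mu_n)$ of a nonexpansive semigroup:

$$\begin{cases} y_n=J^M_{\lambda_n}\big(\delta_nx_n+(1-\delta_n)Tx_n\big),\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta x_n+\big((1-\beta)I-\alpha_nA\big)T(\mu_n)y_n,\quad n\ge1.\end{cases} \tag{1.2}$$

Theorem 3.1 of [8] gives strong convergence under the hypotheses of Theorem 3.1 below together with

$$\|\mu_{n+1}-\mu_n\|\to0,\qquad |\delta_{n+1}-\delta_n|\to0,\qquad |\lambda_{n+1}-\lambda_n|\to0. \tag{1.3}$$

That proof first bounds the iterates and derives $x_{n+1}-x_n\to0$ from (1.3) and Suzuki's lemma [14]. It then treats the semigroup through Bruck's convex approximation results [7], and it ends with Xu's lemma [15].

A second approach to iterations of this kind avoids conditions such as (1.3). Maingé [10] argues by cases, according to whether the distance to the solution is eventually monotone, and in the second case uses the last index at which that distance increases. Related lemmas on real sequences appear in [13] and [4, Lemma 3.1]. The closest general theorems are those of Aoyama, Kimura and Kohsaka [2] and Aoyama and Kohsaka [3] on strongly quasinonexpansive sequences of mappings; see also [1] for the passage from Halpern's iteration to steepest descent. These theorems assume that weak cluster points of approximate fixed point sequences are common fixed points. For (1.2), that property still has to be proved.

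In this note we prove Cholamjiak's theorem directly and without (1.3). There are two simplifications. First, the semigroup is handled by applying a mean to a squared triangle inequality (Lemma 2.2). Second, we examine only the steps at which the squared distance to the solution falls by less than $\varepsilon\alpha_n$. There are always infinitely many such steps, and along them one inequality gives boundedness, vanishing residuals and the final estimate. We keep Maingé's last-index device, but need no case distinction, no preliminary boundedness proof and no appeal to Xu's lemma.

## 2 Preliminaries and lemmas

We take for granted the Riesz representation theorem, weak sequential compactness of closed balls, and Banach's contraction principle. We also use the metric projection $P_C$ onto a nonempty closed convex set $C$. It is nonexpansive, and $p=P_Cx$ exactly when $p\in C$ and $\langle x-p,q-p\rangle\le0$ for all $q\in C$.

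Let $M:H\to2^H$ be maximal monotone. Maximality gives

$$q\in M^{-1}(0)\iff\langle\eta,\xi-q\rangle\ge0\ \text{ whenever }\eta\in M\xi, \tag{2.1}$$

so $M^{-1}(0)$ is closed and convex. For $\lambda>0$, the resolvent $J^M_\lambda=(I+\lambda M)^{-1}$ is single-valued and defined on all of $H$ (Minty's theorem). If $y=J^M_\lambda z$, then $(z-y)/\lambda\in My$. For $w\in M^{-1}(0)$ this gives $\langle z-y,y-w\rangle\ge0$, that is,

$$\|y-w\|^2\le\|z-w\|^2-\|z-y\|^2. \tag{2.2}$$

The first lemma is standard, and we include its proof.

**Lemma 2.1** *Let $U:H\to H$ be a $\kappa$-strict pseudocontraction.*

(i) *$F(U)$ is closed and convex, and*

$$(1-\kappa)\|x-Ux\|^2\le2\langle x-Ux,x-w\rangle,\quad\forall x\in H,\ w\in F(U). \tag{2.3}$$

(ii) *If $x_n\rightharpoonup q$ and $x_n-Ux_n\to0$, then $q\in F(U)$.*

*Proof* Put $V=I-U$. Expanding the left side of (1.1) gives

$$(1-\kappa)\|Vx-Vy\|^2\le2\langle Vx-Vy,x-y\rangle .$$

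The choice $y=w$ gives (2.3). Conversely, a point $w$ satisfying the inequality in (2.3) for all $x$ is fixed, as $x=w$ shows. Each of these inequalities is affine in $w$, so $F(U)$ is closed and convex. For (ii), take $x=x_n$ and $y=q$; in the limit, $(1-\kappa)\|Vq\|^2\le0$. □

Let $S$ be a semigroup. A *nonexpansive semigroup* on $H$ is a family $\mathcal S=\{T(s):s\in S\}$ of nonexpansive mappings with $T(ts)=T(t)T(s)$. Its set of common fixed points is written $F(\mathcal S)$.

For $\varphi\in\ell^\infty(S)$ put $(l_t\varphi)(s)=\varphi(ts)$. We call a subspace $X\subset\ell^\infty(S)$ *admissible* for $\mathcal S$ if it is invariant under every $l_t$ and contains $1$ and all the functions $s\mapsto\langle T(s)x,y\rangle$ with $x,y\in H$. These are exactly the requirements on $X$ in [8].

A *mean* on $X$ is a linear functional $\mu$ with $\inf\varphi\le\mu(\varphi)\le\sup\varphi$ for all $\varphi\in X$. A sequence of means $\{\mu_n\}$ is *left regular* if $\|l_t^*\mu_n-\mu_n\|\to0$ for every $t\in S$. When $F(\mathcal S)\ne\emptyset$, all orbits are bounded, and the Riesz theorem defines $T(\mu)y$ by

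$$\langle T(\mu)y,h\rangle=\mu\big(s\mapsto\langle T(s)y,h\rangle\big),\quad\forall h\in H .$$

The next lemma contains all that we need about the semigroup. It adapts to means the familiar use of (2.3) to identify the fixed points of a convex combination of mappings (see [5, Chapter 4], and [6, Lemma 3] for the underlying result).

**Lemma 2.2** *Let $X$ be admissible for a nonexpansive semigroup $\mathcal S$ on $H$, let $\mu$ be a mean on $X$, and let $w\in F(\mathcal S)$. For all $y\in H$ and $t\in S$,*

$$\|T(\mu)y-w\|\le\|y-w\| \tag{2.4}$$

*and*

$$\|y-T(t)y\|^2\le8\|y-w\|\,\|y-T(\mu)y\|+8\|y-w\|^2\,\|l_t^*\mu-\mu\|. \tag{2.5}$$

*Proof* For (2.4), apply $\mu$ to $\langle T(s)y-w,h\rangle\le\|y-w\|\|h\|$ with $h=T(\mu)y-w$.

For (2.5), put $\varphi(s)=\langle y-T(s)y,y-w\rangle$. Then $\varphi\in X$ and

$$\|\varphi\|_\infty\le2\|y-w\|^2,\qquad \mu(\varphi)=\langle y-T(\mu)y,y-w\rangle .$$

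By (2.3) with $\kappa=0$, we have $\|y-T(s)y\|^2\le2\varphi(s)$. Since $\|T(ts)y-T(t)y\|\le\|T(s)y-y\|$, every $s\in S$ satisfies

$$\|y-T(t)y\|^2\le\big(\|y-T(ts)y\|+\|y-T(s)y\|\big)^2\le4\varphi(ts)+4\varphi(s).$$

Applying $\mu$ gives $\|y-T(t)y\|^2\le8\mu(\varphi)+4(l_t^*\mu-\mu)(\varphi)$, and (2.5) follows. □

## 3 Main result

The following statement is [8, Theorem 3.1] with the hypotheses (1.3) deleted.

**Theorem 3.1** *On a real Hilbert space $H$, let $\mathcal S$ be a nonexpansive semigroup, $M$ a maximal monotone operator and $T$ a $\kappa$-strict pseudocontraction, with*

$$F:=F(\mathcal S)\cap M^{-1}(0)\cap F(T)\ne\emptyset .$$

*Let $\{\mu_n\}$ be a left regular sequence of means on a space $X$ admissible for $\mathcal S$. Suppose that $f$ is an $\alpha$-contraction on $H$, that $A$ is a strongly positive bounded linear operator with coefficient $\bar\gamma$, and that $0<\beta<1$, $\gamma>0$ and $\gamma\alpha<\bar\gamma$. Assume that $\{\alpha_n\}\subset(0,1)$, $\{\delta_n\}\subset(\kappa,1)$ and $\{\lambda_n\}\subset(0,\infty)$ satisfy*

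(a) *$\alpha_n\to0$ and $\sum_{n}\alpha_n=\infty$;*

(b) *$\kappa<\liminf_n\delta_n\le\limsup_n\delta_n<1$;*

(c) *$\liminf_n\lambda_n>0$.*

*Then, for every $x_1\in H$, the sequence $\{x_n\}$ defined by (1.2) converges strongly to the unique $p\in F$ such that*

$$\langle(\gamma f-A)p,q-p\rangle\le0,\quad\forall q\in F. \tag{3.1}$$

*Proof* We may assume $H\neq\{0\}$. Put $G=A-\gamma f$, $\sigma=\bar\gamma-\gamma\alpha>0$ and $L=\|A\|+\gamma\alpha$. Then $G$ is $L$-Lipschitz and

$$\langle Gx-Gy,x-y\rangle\ge\sigma\|x-y\|^2,\quad\forall x,y\in H. \tag{3.2}$$

The point $p$ is obtained in the usual way (cf. [1, Lemma 2.4]). The set $F$ is closed and convex by (2.1) and Lemma 2.1(i). For $\rho=\sigma/L^2$, expanding the square shows that $I-\rho G$ has Lipschitz constant $(1-\sigma^2/L^2)^{1/2}<1$. Hence $P_F(I-\rho G)$ has a unique fixed point $p$, which is the unique solution of (3.1) in $F$.

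*Step 1: a descent inequality.* Write $a_n=\|x_n-p\|^2$ and

$$z_n=\delta_nx_n+(1-\delta_n)Tx_n,\qquad u_n=T(\mu_n)y_n,$$

$$v_n=\beta x_n+(1-\beta)u_n,\qquad g_n=Au_n-\gamma f(x_n).$$

Thus $y_n=J^M_{\lambda_n}z_n$ and $v_n=x_{n+1}+\alpha_ng_n$. We have

$$\begin{aligned}
\|z_n-p\|^2&\le a_n-(1-\delta_n)(\delta_n-\kappa)\|x_n-Tx_n\|^2,\\
\|u_n-p\|^2&\le\|z_n-p\|^2-\|z_n-y_n\|^2,\\
\|v_n-p\|^2&=\beta a_n+(1-\beta)\|u_n-p\|^2-\beta(1-\beta)\|x_n-u_n\|^2,\\
a_{n+1}&=\|v_n-p\|^2-\|v_n-x_{n+1}\|^2-2\alpha_n\langle g_n,x_{n+1}-p\rangle .
\end{aligned}$$

The first line follows from (2.3) on squaring $z_n-p=(x_n-p)-(1-\delta_n)(x_n-Tx_n)$. The second follows from (2.4) and (2.2). The last two are identities.

Collect the four residuals in

$$r_n=\|x_n-Tx_n\|+\|z_n-y_n\|+\|x_n-u_n\|+\|v_n-x_{n+1}\| .$$

When each line is substituted into the next, the squared residuals receive the coefficients $(1-\beta)(1-\delta_n)(\delta_n-\kappa)$, $1-\beta$, $\beta(1-\beta)$ and $1$. By (b), all of these are at least $8c$ for some $c>0$ independent of $n$. Since $r_n^2$ is at most four times the sum of the squared residuals,

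$$a_n-a_{n+1}\ge2cr_n^2+2\alpha_n\langle g_n,x_{n+1}-p\rangle . \tag{3.3}$$

The point $z_n$ lies on the segment $[x_n,Tx_n]$ and $v_n$ lies on $[x_n,u_n]$. The triangle inequality therefore gives

$$\max\{\|x_n-x_{n+1}\|,\ \|y_n-x_{n+1}\|,\ \|u_n-x_{n+1}\|\}\le r_n . \tag{3.4}$$

In particular, $\|g_n-Gx_{n+1}\|\le Lr_n$. Together with (3.2), this yields

$$\begin{aligned}
2\langle g_n,x_{n+1}-p\rangle&\ge2\sigma a_{n+1}+2\langle Gp,x_{n+1}-p\rangle-2Lr_n\sqrt{a_{n+1}}\\
&\ge\sigma a_{n+1}+2\langle Gp,x_{n+1}-p\rangle-\frac{L^2}{\sigma}r_n^2 .
\end{aligned}$$

Choose $n_0$ such that $\alpha_nL^2/\sigma\le c$ for $n\ge n_0$. Then (3.3) gives

$$\sigma a_{n+1}+2\langle Gp,x_{n+1}-p\rangle+\frac{cr_n^2}{\alpha_n}\le\frac{a_n-a_{n+1}}{\alpha_n},\quad n\ge n_0. \tag{3.5}$$

*Step 2: the indices with little or no descent.* Fix $\varepsilon>0$ and let

$$N=\{n\ge n_0: a_n-a_{n+1}<\varepsilon\alpha_n\}.$$

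This set is infinite, since otherwise $\sum\alpha_n=\infty$ would force $a_n\to-\infty$. For $n\in N$, completing the square in (3.5) gives

$$\sigma\Big\|x_{n+1}-p+\frac{Gp}{\sigma}\Big\|^2+\frac{cr_n^2}{\alpha_n}<\varepsilon+\frac{\|Gp\|^2}{\sigma}.$$

Hence $\{x_{n+1}\}_{n\in N}$ is bounded, and $r_n\to0$ along $N$.

We claim that

$$\liminf_{n\in N,\ n\to\infty}\langle Gp,x_{n+1}-p\rangle\ge0. \tag{3.6}$$

Take a subsequence of $N$ that realizes this lower limit and along which $x_{n+1}\rightharpoonup q$ for some $q\in H$. Along it, (3.4) gives $x_n\rightharpoonup q$, $y_n\rightharpoonup q$ and $y_n-T(\mu_n)y_n\to0$. We check that $q\in F$, taking all limits along this subsequence.

- Since $x_n-Tx_n\to0$, Lemma 2.1(ii) gives $q\in F(T)$.
- The $y_n$ are bounded, so (2.5) and left regularity give $y_n-T(t)y_n\to0$ for every $t\in S$. Lemma 2.1(ii) gives $q\in F(\mathcal S)$.
- By (c), the vectors $\eta_n=(z_n-y_n)/\lambda_n\in My_n$ tend to $0$. If $\eta\in M\xi$, then $\langle\eta-\eta_n,\xi-y_n\rangle\ge0$, and in the limit $\langle\eta,\xi-q\rangle\ge0$. So $q\in M^{-1}(0)$ by (2.1).

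The lower limit in (3.6) equals $\langle Gp,q-p\rangle$, which is nonnegative by (3.1). This proves the claim. From (3.5), (3.6) and the definition of $N$,

$$\limsup_{n\in N,\ n\to\infty}a_{n+1}\le\frac{\varepsilon}{\sigma}. \tag{3.7}$$

*Step 3: the whole sequence.* For $m>\min N$, let $\tau(m)$ be the largest element of $N$ below $m$. Every index $k$ with $\tau(m)<k<m$ lies outside $N$, so $a_{k+1}\le a_k$. Hence $a_m\le a_{\tau(m)+1}$. Since $N$ is infinite, $\tau(m)\to\infty$, and (3.7) gives $\limsup_m a_m\le\varepsilon/\sigma$. As $\varepsilon>0$ was arbitrary, $x_m\to p$. □

We close with two applications from [8], now without (1.3). The first concerns convex minimization.

**Corollary 3.2** *Let $g:H\to(-\infty,\infty]$ be proper, lower semicontinuous and convex. Assume the hypotheses of Theorem 3.1 with $\operatorname{argmin}g$ in place of $M^{-1}(0)$, and replace the first line of (1.2) by*

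$$y_n=\operatorname*{argmin}_{y\in H}\Big\{g(y)+\frac1{2\lambda_n}\|y-\delta_nx_n-(1-\delta_n)Tx_n\|^2\Big\}.$$

*Then $\{x_n\}$ converges strongly to the solution $p\in F$ of (3.1).*

*Proof* The subdifferential $\partial g$ is maximal monotone, its zeros are the minimizers of $g$, and its resolvent is given by the displayed minimization [5]. Take $M=\partial g$. □

The second concerns one-parameter semigroups.

**Corollary 3.3** *Let $\mathcal S=\{T(s):s\ge0\}$ be a strongly continuous nonexpansive semigroup on $H$, and let $k_n$ be nonincreasing probability densities on $[0,\infty)$ with $k_n(0)\to0$. Keep the hypotheses of Theorem 3.1 that do not concern $X$ and $\{\mu_n\}$, and replace $T(\mu_n)y_n$ in (1.2) by $\int_0^\infty k_n(s)T(s)y_n\,ds$. Then $\{x_n\}$ converges strongly to the solution $p\in F$ of (3.1).*

*Proof* The space $X$ of bounded continuous functions on $[0,\infty)$ is admissible. The means $\mu_n(\varphi)=\int_0^\infty k_n(s)\varphi(s)\,ds$ are left regular, because

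$$\|l_t^*\mu_n-\mu_n\|\le\int_0^tk_n(s)\,ds+\int_t^\infty\big(k_n(s-t)-k_n(s)\big)\,ds=2\int_0^tk_n(s)\,ds\le2tk_n(0).$$

So Theorem 3.1 applies. □

The choices $k_n=t_n^{-1}\mathbf 1_{[0,t_n]}$ and $k_n(s)=t_n^{-1}e^{-s/t_n}$ recover Corollaries 3.5 and 3.6 of [8], for any positive sequence $t_n\to\infty$.
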